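# Exactness of expectation propagation for polytopes and arbitrary log-concave factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) is widely used to estimate Gaussian probabilities of polyhedra, volumes of polytopes and the evidence of noiseless classifiers. With such hard constraints it is sometimes very accurate and sometimes badly wrong. We show that its accuracy in high dimension is governed by one number, computed from its own output: the normalized fourth-power sum of the off-diagonal entries of a hat matrix. When this number is small, the error on the log-evidence of a model with $n$ factors is $o(n)$. The bound is uniform over all log-concave factors, all designs and all Gaussian or flat priors. It involves no smoothness constant, no condition number and no randomness. Conversely, when the number is not small, some log-concave model with the same EP output has an error of order $n$. As applications, we obtain the volume exponent of the symmetric polytope defined by any incoherent tight frame, and the accuracy of EP for the Bayes point machine.

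## 1 Introduction

Bayesian inference often comes down to an integral
$$Z=\int_{\mathbb R^d}p_0(\theta)\prod_{i=1}^n f_i(x_i\cdot\theta)\,d\theta, \tag{1}$$
where $p_0$ is a Gaussian or flat prior and the factors $f_i$ are log-concave. In several important cases the factors are indicator functions. For the perceptron, $Z$ is the mass of the version space (Gardner, 1988), and the posterior mean is the Bayes point (Herbrich et al., 2001). With interval constraints, $Z$ is a Gaussian polyhedral probability (Cunningham et al., 2011). With a flat prior it is the volume of a polytope, as in the analysis of metabolic networks (Braunstein et al., 2017).

Expectation propagation (Opper and Winther, 2001; Minka, 2001) replaces each $f_i$ by $g_i(s)=\exp(-\tau_is^2/2+\beta_is)$. This gives a Gaussian $q=Z_q^{-1}p_0\prod_i g_i=N(m,\Sigma)$. Three notions describe its output.

The $g_i$ form a **fixed point** if, for each $i$, the number $Z_i=\mathbb E_q[f_i/g_i]$ is finite and positive, and $x_i\cdot\theta$ has the same mean and variance under $qf_i/(g_iZ_i)$ as under $q$.

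The **EP evidence** is $Z_{\rm EP}=Z_q\prod_iZ_i$.

The **hat matrix** is $P_{ij}=\sqrt{\tau_i\tau_j}\,x_i^\top\Sigma x_j$. We measure its coherence by
$$\delta=\Big(\frac1n\sum_{i\ne j}P_{ij}^4\Big)^{1/4}. \tag{2}$$

The accuracy of EP has been studied from several sides. Opper and Winther (2001) derive it from the hypothesis that cavity fields are Gaussian. Opper et al. (2013) expand $Z/Z_{\rm EP}$ in higher cumulants and correlations, which suggests that weak correlations make EP accurate. For hard constraints, Cunningham et al. (2011) observe both excellent accuracy and almost arbitrary errors. The guarantees of Dehaene and Barthelmé (2015, 2018) concern smooth factors in fixed dimension. Rigorous cavity and TAP results in high dimension rely on random matrices (Shcherbina and Tirozzi, 2003; Talagrand, 2011; Fan et al., 2022; Qiu and Sen, 2022; Sáenz and Sur, 2026). For a general polytope with $n$ facets, the deterministic formula of Barvinok and Rudelson (2024) is accurate within a factor $C^{n-d}$, which does not determine the volume exponent when $n-d$ is of order $d$.

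**Contribution.** The question we address is: *when can an EP fixed point be trusted, if nothing is known about the factors beyond log-concavity?* The main result (Proposition 1) is that
$$\delta\to0\quad\Longrightarrow\quad \tfrac1n\,|\log Z-\log Z_{\rm EP}|\to0,$$
uniformly over all models of the form (1). Proposition 2 shows that no weaker condition on the hat matrix suffices. To our knowledge, no earlier guarantee of this precision covers hard constraints with a general deterministic design.

Section 3 treats smooth, well-conditioned models as an intermediate step. The constants there blow up as a factor approaches an indicator. Section 4 removes all dependence on them. Section 5 gives two applications. For example, for every sequence of orthogonal matrices $O$ with vanishing entries, such as normalized Hadamard matrices,
$$\operatorname{vol}\big([-1,1]^d\cap O[-1,1]^d\big)^{1/d}\longrightarrow 1.780\ldots$$

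**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms. The standard Gaussian law and its density are both denoted $\gamma$. Positive constants $C,c,\alpha$ may change between occurrences. In Section 3 and Appendix B they depend only on the parameter $\kappa$. Elsewhere they are absolute unless stated otherwise.

Short proofs appear in the text. Longer ones are outlined there and given in full in the appendices. Appendix A lists the standard facts (F1)–(F3) that we use.

## 2 Accuracy of the EP evidence

We make two assumptions.

**H1**: $-\log p_0$ is a quadratic polynomial with Hessian $\Lambda\succeq0$, the $x_i$ are nonzero, and each $f_i:\mathbb R\to[0,\infty)$ is log-concave.

**H2**: $q=N(m,\Sigma)$ comes from an EP fixed point.

### 2.1 Standard form

Let $\sigma_i^2=x_i^\top\Sigma x_i$ and $\xi=\Sigma^{-1/2}(\theta-m)$, and set
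$$a_i=\Sigma^{1/2}x_i/\sigma_i,\qquad \lambda_i=\tau_i\sigma_i^2,\qquad Q=\Sigma^{1/2}\Lambda\Sigma^{1/2},\qquad R_{ij}=a_i\cdot a_j.$$
The $a_i$ are unit vectors, and
$$Q+\sum_i\lambda_ia_ia_i^\top=I. \tag{3}$$
Let $w_i(z)=(f_i/g_i)(x_i\cdot m+\sigma_iz)/Z_i$. By H2, the density $\nu_i=\gamma w_i$ has mean $0$ and variance $1$. By H1, the function
$$\varphi_i(z)=\lambda_iz^2/2-\log w_i(z)$$
is convex, with values in $\mathbb R\cup\{+\infty\}$. If $\lambda_i$ were negative, (F3) would give $\nu_i$ a variance below $1$. Hence $\lambda_i\ge0$, and (3) gives $\lambda_i\le1$. Moreover $P_{ij}=\sqrt{\lambda_i\lambda_j}R_{ij}$ and $0\preceq P\preceq I$, so $\delta\le1$.

We call *site* any pair $(\lambda,\nu)$ such that $\lambda\in[0,1]$, $\nu$ has mean $0$ and variance $1$, and the associated $\varphi$ is convex. The *Gaussian site* is $(\lambda,\gamma)$, with $\varphi=\lambda z^2/2$.

As in Opper et al. (2013), the error of EP is
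$$\Psi=\log\frac Z{Z_{\rm EP}}=\log\mathbb E_\gamma\prod_iw_i(a_i\cdot\xi)=\log\int e^{-\frac12\xi^\top Q\xi-\sum_i\varphi_i(a_i\cdot\xi)}\frac{d\xi}{(2\pi)^{d/2}}. \tag{4}$$
The component of $\xi$ orthogonal to all the $a_i$ is an independent standard Gaussian under the posterior. We integrate it out, and assume $d\le n$ in Sections 3 and 4.

### 2.2 A universal bound

**Proposition 1** (Exactness of incoherent fixed points). *For every $\varepsilon>0$ there is $\delta_0>0$, depending only on $\varepsilon$, with the following property. Under H1 and H2, if $\delta\le\delta_0$, then*
$$|\log Z-\log Z_{\rm EP}|\le\varepsilon n\qquad\text{and}\qquad(\bar\theta-m)^\top\Lambda(\bar\theta-m)\le\varepsilon n,$$
*where $\bar\theta$ is the posterior mean. Moreover, $\log Z-\log Z_{\rm EP}\le Cn$ for every value of $\delta$.*

The proof occupies Sections 3 and 4.

### 2.3 Necessity of the criterion

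**Proposition 2** (Coherent fixed points can be wrong). *For every $\delta_0>0$ there is $c(\delta_0)>0$ with the following property. Under H1 and H2, if $\delta\ge\delta_0$, the $f_i$ can be replaced by other log-concave factors for which the same $g_i$ form a fixed point and $\log Z-\log Z_{\rm EP}\ge c(\delta_0)\,n$.*

*Sketch of proof (D.1).* We extract a linear number of correlated pairs of sites that barely interact with each other. With an even non-Gaussian factor, each pair contributes a positive amount to (4). ∎

Thus EP has error $o(n)$ on all log-concave models with hat matrices $P_n$ if and only if $\delta(P_n)\to0$.

## 3 Accuracy for regular sites

Let $\kappa\ge2$. A site is *$\kappa$-regular* if $\lambda\ge1/\kappa$ and $u=-\log w$ is smooth, with
$$-(1-1/\kappa)\lambda\le u''\le\kappa,\qquad|u'''|\le\kappa.$$
This section works under the following assumption.

**H3**: The sites in a set $\mathcal I$ are $\kappa$-regular, and the others are Gaussian.

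By (3), $\sum_{\mathcal I}a_ia_i^\top\preceq\kappa I$. For $i\in\mathcal I$, let $\Delta_i^4=\sum_{j\in\mathcal I\setminus i}R_{ij}^4$. Then $\sum_i\Delta_i^4\le\kappa^4n\delta^4$.

### 3.1 A Gaussian limit

The first tool is a second-order Poincaré inequality, in the spirit of Chatterjee (2009), for a non-Gaussian measure.

**Proposition 3** (Approximate independence). *Let $\mu_0\propto e^{-W}$ on a Euclidean space, where $W(x)$ is a quadratic polynomial plus $\sum_jv_j(b_j\cdot x)$. Assume that the $v_j$ are smooth, and that*
$$|v_j'''|\le\kappa,\qquad |b_j|\le1,\qquad\textstyle\sum_jb_jb_j^\top\preceq\kappa I,\qquad\kappa^{-1}I\preceq\nabla^2W\preceq\kappa I.$$
*Let $F$ be smooth, centered and uncorrelated with every linear function. Assume $|\nabla F|\le\kappa$ and $\|\nabla^2F\|_4\le\kappa\Delta$ everywhere, with $\Delta\le1$. Then for every affine $Y$ with $|\nabla Y|\le1$, every $g\in C^1$ and every $z\in\mathbb R$,*
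$$\big|\mathbb E[e^{zF}g(Y)]-e^{z^2\operatorname{Var}(F)/2}\,\mathbb Eg(Y)\big|\le C\Delta^\alpha e^{Cz^2}\big(\|g(Y)\|_{L^4}+\|g'(Y)\|_{L^4}\big).$$

*Sketch of proof (B.1).* We solve the Helffer–Sjöstrand equation by a contractive iteration. The Jacobians of the iterates stay small for a logarithmic number of steps. Stein's method concludes. ∎

### 3.2 The cavity estimate

We join the Gaussian model to the true one by the Ornstein–Uhlenbeck path
$$w_i^r(z)=\mathbb E\,w_i\big(rz+\sqrt{1-r^2}\,\zeta\big),\qquad\zeta\sim\gamma,\quad r\in[0,1].$$
For $y\in[-1,1]^{\mathcal I}$ and symmetric $B$ with $\|B\|\le1/(2\kappa)$, let
$$\Gamma_r(y,B)=\min_h\ \log\mathbb E_\gamma\Big[e^{h\cdot\xi+\frac12(\xi^\top B\xi-\operatorname{tr}B)}\prod_{i\in\mathcal I}w_i^r(a_i\cdot\xi+y_i)\Big].$$
At the minimizing $h$, the associated probability measure $\mu_{r,y,B}$ is centered. Call its covariance $M_{r,y,B}$. With $\chi_i=\partial_r\log w_i^r$, the envelope theorem gives
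$$\partial_r\Gamma_r(y,B)=\sum_{i\in\mathcal I}\mathbb E_{\mu_{r,y,B}}\,\chi_i(a_i\cdot\xi+y_i). \tag{5}$$

**Proposition 4** (Second-order cavity estimate). *Let $\epsilon_i=|y_i|+|(M_{r,y,B}-I)a_i|$. The $i$-th term of (5) is at most $C(\epsilon_i^2+\Delta_i^\alpha)$ in absolute value.*

*Sketch of proof (B.2).* Up to the stated error, the marginal of site $i$ is $\gamma w_i^r$ times the exponential of a small quadratic polynomial. Moment matching makes $\chi_i$ orthogonal to such polynomials, so the first-order term cancels. ∎

### 3.3 From the cavity estimate to the evidence

For $y\in\mathbb R^n$ supported on $\mathcal I$, let
$$G(y)=\min_h\ \log\int e^{h\cdot\xi-\frac12\xi^\top Q\xi-\sum_i\varphi_i(a_i\cdot\xi+y_i)}\frac{d\xi}{(2\pi)^{d/2}}. \tag{6}$$
By Prékopa's theorem, $G$ is a minimum of concave functions, so it is concave.

**Proposition 5** (Regular models). *Under H3,*
$$|G(0)|+\|M_{1,0,0}-I\|_F^2\le Cn\delta^\alpha\qquad\text{and}\qquad G(y)\le C(1+|y|_\infty)\,n\delta^\alpha.$$

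*Proof.* We first show that
$$\|M_{r,y,B}-M_{r,0,0}\|_F\le C(|y|+\|B\|_F). \tag{7}$$
Along the segment $(sy,sB)$, the derivative $D$ of the log-density is an affine function plus
$$D_0=\tfrac12\xi^\top B\xi+\sum_iy_i(\log w_i^r)'(a_i\cdot\xi+sy_i).$$
The measures stay centered, so $D$ is orthogonal to affine functions. Hence $\operatorname{Var}D\le\operatorname{Var}D_0\le C(|y|^2+\|B\|_F^2)$ by the Poincaré inequality. Likewise $\operatorname{Var}(\xi^\top A\xi)\le C\|A\|_F^2$ for every symmetric $A$. Since $\partial_s\mathbb E[\xi^\top A\xi]=\operatorname{Cov}(\xi^\top A\xi,D)$, we obtain (7).

Let $e_r=\|M_{r,0,0}-I\|_F^2$ and $\Omega_r=n\delta^\alpha+\int_0^re_s\,ds$. We have $|\Gamma_0(y,B)|=\frac12|\log\det(I-B)+\operatorname{tr}B|\le\|B\|_F^2$. Summing Proposition 4 over $i$, using (7) and integrating (5) gives
$$|\Gamma_r(y,B)|\le C\big(|y|^2+\|B\|_F^2+\Omega_r\big). \tag{8}$$
On the other hand, Jensen's inequality under $\mu_{r,0,0}$ gives
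$$\Gamma_r(0,B)-\Gamma_r(0,0)\ge\tfrac12\operatorname{tr}\big(B(M_{r,0,0}-I)\big).$$
Take $B=c(M_{r,0,0}-I)$, which is admissible for small $c$. Then $ce_r/2\le Cc^2e_r+2C\Omega_r$. For $c$ small enough this gives $e_r\le C\Omega_r$, and Grönwall's lemma yields $e_1+\Omega_1\le Cn\delta^\alpha$.

For $|y|_\infty\le1$ we have $G(y)=\Gamma_1(y,0)-\sum_i\lambda_iy_i^2/2$, because terms linear in $\xi$ are absorbed by $h$. Thus $|G(y)|\le C(|y|^2+n\delta^\alpha)$ there. For general $y$ and $0<s\le(1+|y|_\infty)^{-1}$, concavity gives
$$G(y)\le G(0)+\frac{G(sy)-G(0)}s\le Cn\Big(s|y|_\infty^2+\frac{\delta^\alpha}s\Big).$$
Take $s=\delta^{\alpha/2}/(1+|y|_\infty)$, or let $s\to0$ if $\delta=0$, and halve $\alpha$. ∎

## 4 Beyond regular sites

An approximation argument faces two obstacles. A smoothed posterior violates many constraints, and enforcing all of them could cost a factor $e^{cn}$. Also, a flat prior provides no curvature, so the posterior could spread far in some directions. We handle the first by keeping the measure centered, and the second by a log-determinant bound.

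### 4.1 One-dimensional estimates

**Proposition 6** (Universal bounds on a site). *Every site satisfies $\varphi(0)\le C$ and $\varphi(z)\ge c\lambda^2|z|-C$. There is also a universal nondecreasing function $\omega$, with $\omega(\lambda)\to0$ as $\lambda\to0$, such that $\inf\varphi\ge-\omega(\lambda)$ and $\|\nu-\gamma\|_{L^1}\le\omega(\lambda)$.*

*Sketch of proof (C.1).* We average the tangent lines of $\varphi$ against a quadratic weight. ∎

**Proposition 7** (Regularization). *Given $\lambda_0,\eta\in(0,1/4)$, there is $\kappa$ such that every site $(\lambda,\nu)$ with $\lambda\ge\lambda_0$ admits a $\kappa$-regular site $(\lambda,\tilde\nu)$ with*
$$\tilde\varphi((1-\eta)z)\le\varphi(z)+C\eta(1+z^2)\ \text{ for all }z,\qquad\|\tilde\nu-\nu\|_{L^1}\le C\eta.$$

*Sketch of proof (C.2).* We add a little curvature, standardize, and add a little Gaussian noise. Both moments are preserved exactly. ∎

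Given $\mathcal I\subset\{i:\lambda_i\ge\lambda_0\}$, the *regularized model* has the sites $(\lambda_i,\tilde\nu_i)$ on $\mathcal I$ and Gaussian sites elsewhere. It satisfies H3 and has the same hat matrix as the original model. We write $\tilde\varphi$, $\tilde G$ and $\tilde M$ for its potentials, its function (6) and its matrix $M_{1,0,0}$.

### 4.2 Lower bound

For $t\in(0,1)$ and a family of sites $\varphi=(\varphi_i)$, let
$$G_t(\varphi)=\min_h\ \log\int e^{h\cdot\xi-\frac12\xi^\top(Q+tI)\xi-\sum_i\varphi_i(a_i\cdot\xi)}\frac{d\xi}{(2\pi)^{d/2}}.$$
The minimum is attained, since by (F2) the integrand is positive near the origin.

**Proposition 8** (Replacing one site). *For every $t$ there is $\epsilon_t>0$, depending only on $t$, with the following property. If $\tilde\varphi$ is obtained from $\varphi$ by replacing one site $(\lambda,\nu)$ with a site $(\lambda,\tilde\nu)$ such that $\|\tilde\nu-\nu\|_{L^1}\le\epsilon_t$, then $G_t(\tilde\varphi)\le G_t(\varphi)+t$.*

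*Proof.* Let $i$ be the site, and take the minimizing $h$ for $\varphi$. Write the density of $a_i\cdot\xi$ under the associated measure as $p=ge^{-\varphi_i}$, where $g$ is the marginal of the other terms. Then $p$ is centered and log-concave, $g(z)e^{tz^2/2}$ is log-concave, and
$$e^{G_t(\tilde\varphi)-G_t(\varphi)}\le\int ge^{-\tilde\varphi_i}.$$

Let $z_0=1/18$. By (F1), $p(z_0)\le e\,p(0)$. So $p\ge p(z_0)/e$ on $[0,z_0]$, and therefore $p(z_0)\le e/z_0$. By (F2), $|\varphi_i|\le C$ on $[0,z_0]$. It follows that $g(z_0)\le C\min(1,g(0))$. The same holds at $-z_0$. Concavity of $\log g+tz^2/2$ now gives
$$g(z)\le Ce^{C|z|-tz^2/2}\qquad\text{for }|z|\ge z_0.$$
Both $e^{-\varphi_i}$ and $e^{-\tilde\varphi_i}$ are at most $C$ by Proposition 6. Hence
$$\int ge^{-\tilde\varphi_i}\le1+\sup_{|z|\le z_0}\Big|\frac{\tilde\nu}\nu-1\Big|+C\int e^{C|z|-tz^2/2}\min\big(1,e^{z^2/2}|\tilde\nu-\nu|\big)\,dz.$$
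On $[-z_0,z_0]$ both densities are $C$-Lipschitz and at least $1/16$, by (F2) and concavity. So the supremum is at most $C\sqrt{\epsilon_t}$. For any $N>0$, splitting at $|z|=N$ bounds the last term by $C_t(e^{N^2/2}\epsilon_t+e^{-tN^2/4})$, where $C_t$ depends only on $t$. Choose $N$ large and then $\epsilon_t$ small. ∎

*Proof of the lower bound in Proposition 1.* Fix $t$. Choose $\lambda_0$ and $\eta$ so that $\omega(\lambda_0)$ and $C\eta$ are at most $\epsilon_t$. Consider the regularized model with $\mathcal I=\{i:\lambda_i\ge\lambda_0\}$. Applying Proposition 8 to each site, and then Jensen's inequality,
$$\Psi\ge G_t(\varphi)\ge G_t(\tilde\varphi)-tn\ge\tilde G(0)-\tfrac t2\operatorname{tr}\tilde M-tn.$$
Here $\kappa$ depends only on $t$. If $\delta$ is small enough in terms of $t$, Proposition 5 gives $\tilde G(0)\ge-tn$ and $\operatorname{tr}\tilde M\le d+\sqrt d\,\|\tilde M-I\|_F\le2n$. Thus
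$$\Psi\ge-3tn. \tag{9}$$
∎

### 4.3 Upper bound

*Step 1: a priori estimates.* Let $V=\frac12\xi^\top Q\xi+\sum_i\varphi_i(a_i\cdot\xi)$. By (3) and Proposition 6, $e^{-V}$ is integrable. Let $\pi\propto e^{-V}$ have mean $\bar\xi$ and covariance $M$, and let $L_i^2=\mathbb E_\pi(a_i\cdot\xi)^2$.

By (F1), $\mathbb E_\pi V\le V(0)+d\le Cn$. Proposition 6 and (F2) then give
$$\operatorname{tr}(QM)+\sum_i\lambda_i^2L_i\le Cn. \tag{10}$$
Let $s\in(0,1]$. Insert (3) in the trace of $\log(I+sM)$, and use Jensen's inequality for each $a_i$:
$$\log\det(I+sM)\le s\operatorname{tr}(QM)+\sum_i\lambda_i\log(1+sL_i^2).$$
Since $\log(1+x)\le Cx^{1/4}$, the last sum is at most $Cs^{1/4}\sum_i(\lambda_i^2L_i)^{1/2}$. By (10),
$$\log\det(I+sM)\le Cs^{1/4}n. \tag{11}$$
Let $S$ denote differential entropy. We have $\Psi=S(\pi)-\frac d2\log2\pi-\mathbb E_\pi V$. Gaussians maximize entropy and $V\ge-Cn$, so (11) with $s=1$ gives $\Psi\le Cn$. This is the last claim of Proposition 1.

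*Step 2: a trial measure with bounded covariance.* Let $\pi_0$ be the law of $\xi-\bar\xi$ under $\pi$. For $B\succ0$ let
$$J(B)=\min_h\ \log\mathbb E_{\pi_0}e^{h\cdot\xi-\frac12\xi^\top B\xi}.$$
The associated measure $\rho_B$ is centered. It satisfies $\operatorname{Cov}(\rho_B)\preceq B^{-1}$ and $\mathrm{KL}(\rho_B\|\pi_0)\le-J(B)$.

Take $B_0=sM^{-1}$. Jensen's inequality gives $J(B_0)\ge-sd/2$, and the envelope theorem gives $\partial_vJ(B_0+vI)\ge-\frac12\operatorname{tr}(B_0+vI)^{-1}$. So $\rho=\rho_{B_0+s^2I}$ satisfies
$$\operatorname{Cov}(\rho)\preceq s^{-2}I,\qquad\mathrm{KL}(\rho\|\pi_0)\le\tfrac{sd}2+\tfrac12\log\det(I+sM)\le Cs^{1/4}n.$$
Define
$$\mathcal F(\rho;\varphi,y)=S(\rho)-\tfrac d2\log2\pi-\mathbb E_\rho\Big[\tfrac12\xi^\top Q\xi+\sum_i\varphi_i(a_i\cdot\xi+y_i)\Big].$$
With $y_i=a_i\cdot\bar\xi$, expanding the divergence gives
$$\Psi+\tfrac12\bar\xi^\top Q\bar\xi=\mathcal F(\rho;\varphi,y)+\mathrm{KL}(\rho\|\pi_0). \tag{12}$$

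*Step 3: comparison with a regular model.* Consider the regularized model with $\mathcal I=\{i:\lambda_i\ge\lambda_0,\ |y_i|\le N\}$. Let $\tilde\rho$ be the image of $\rho$ under $\xi\mapsto(1-\eta)\xi$. Let $\tilde y=(1-\eta)y$ on $\mathcal I$ and $\tilde y=0$ elsewhere. We bound $\mathcal F(\rho;\varphi,y)-\mathcal F(\tilde\rho;\tilde\varphi,\tilde y)$ term by term.

- The entropy and the term in $Q$ contribute at most $2\eta n$ together.
- A site in $\mathcal I$ contributes at most $C\eta(1+N^2+s^{-2})$, by Proposition 7.
- A site with $\lambda_i<\lambda_0$ contributes at most $\omega(\lambda_0)+\lambda_0s^{-2}$, by Proposition 6.
- Any other site contributes at most $C+s^{-2}$. Since $|y_i|\le L_i$, there are at most $Cn/(\lambda_0^2N)$ of these by (10).

Given $t>0$, choose $s$, then $\lambda_0$, then $N$, then $\eta$, so that these contributions and $\mathrm{KL}(\rho\|\pi_0)$ sum to at most $tn$. These choices, and hence $\kappa$, depend only on $t$.

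Since $\tilde\rho$ is centered, the Gibbs variational principle gives $\mathcal F(\tilde\rho;\tilde\varphi,\tilde y)\le\tilde G(\tilde y)$. By Proposition 5, this is at most $tn$ once $\delta$ is small enough in terms of $t$. Therefore (12) gives
$$\Psi+\tfrac12\bar\xi^\top Q\bar\xi\le2tn.$$
Finally, $\bar\xi^\top Q\bar\xi=(\bar\theta-m)^\top\Lambda(\bar\theta-m)$. Together with (9) and $t=\min(\varepsilon,1)/10$, this proves Proposition 1. ∎

## 5 Consequences for volumes and classification

### 5.1 Deterministic polytopes

**Proposition 9** (Volume exponent of tight frames). *Let $x_1,\dots,x_n$ be unit vectors with $\sum_ix_ix_i^\top=\lambda^{-1}I$, where $\lambda=d/n<1$. Let $f$ be even and log-concave, with finite positive integral. There is $b>0$ such that the density proportional to $f(s)e^{-bs^2/2}$ has variance $(1-\lambda)/b$. Along any sequence with $n^{-1}\sum_{i\ne j}(x_i\cdot x_j)^4\to0$,*
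$$\frac1n\log\int\prod_if(x_i\cdot\theta)\,d\theta=\frac{1-\lambda}2\log\frac b{2\pi(1-\lambda)}+\log\int f(s)e^{-bs^2/2}ds+o(1).$$

*Proof.* The product of $b$ and the variance is continuous in $b$. It tends to $0$ as $b\to0$ and to $1$ as $b\to\infty$, so a suitable $b$ exists. Put $p_0=1$, $\sigma^2=(1-\lambda)/b$, $\tau_i=\lambda/\sigma^2$ and $\beta_i=0$. Then $q=N(0,\sigma^2I)$ and $\sigma^{-2}-\tau_i=b$, so this is a fixed point. Its hat matrix is $\lambda\,(x_i\cdot x_j)$, and $n^{-1}\log Z_{\rm EP}$ is the displayed expression. Proposition 1 concludes. ∎

Take $f=\mathbf 1_{[-1,1]}$, and let the $x_i$ be the canonical basis together with the columns of an orthogonal matrix $O$. If $\max_{ij}|O_{ij}|\to0$, we obtain
$$\operatorname{vol}\big([-1,1]^d\cap O[-1,1]^d\big)^{1/d}\to\frac{2\sqrt\pi}x\,\gamma([-x,x])^2\approx1.780,$$
where $x\approx1.40$ is the positive solution of $4x\gamma(x)=\gamma([-x,x])$. Hadamard, cosine and Haar rotations therefore share one exponent.

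### 5.2 The Bayes point machine

We now take $p_0=N(0,I_d)$ and a random design $X$ with rows $x_i$. For a constant $K$ we assume the following.

**H4**: The law of $X$ is invariant under changing the signs of any two rows. Every function $F$ that is $1$-Lipschitz for the Frobenius norm satisfies $\mathbb P(|F(X)-\mathbb EF(X)|>t)\le2e^{-nt^2/K}$. With probability tending to one, $\|X\|\le K$ and $\min_i|x_i|\ge1/K$.

This covers independent rows $N(0,A/n)$ with $\|A\|=O(1)$ and $\operatorname{tr}A\asymp n$. It also covers $X=UX_0$ with $U$ Haar on $SO(n)$, $\|X_0\|=O(1)$ and $\|X_0\|_F^2\asymp n$.

**Proposition 10** (Random designs, arbitrary labels). *Assume H4 and fix $\varepsilon>0$. With probability tending to one as $n\to\infty$, the following holds simultaneously for all log-concave factors $f_i\le1$ with $Z\ge e^{-Kn}$, and for all their EP fixed points:*
$$|\log Z-\log Z_{\rm EP}|\le\varepsilon n,\qquad|\bar\theta-m|^2\le\varepsilon n.$$

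*Sketch of proof (D.2).* The lower bound on $Z$ forces most $\tau_i$ to be bounded. A union bound then controls $\delta$ for all such $\tau$ at once. ∎

The Bayes point machine with labels $\ell_i=\pm1$ corresponds to $f_i(s)=\mathbf 1\{\ell_is\ge0\}$. If the labels come from a teacher drawn from the prior, then $Z$ is the probability of the observed label sequence. Hence $Z\ge3^{-n}$ with probability at least $1-(2/3)^n$, and the condition on $Z$ holds with $K\ge\log 3$.

## Conclusion

The coherence of the hat matrix characterizes when EP computes the log-evidence to leading order on all log-concave models, including those with hard constraints and flat priors. The threshold $\delta_0(\varepsilon)$ is universal, but we have not made it explicit. Errors are measured on the scale $n$, so the result is most informative when $n=O(d)$. The bound on the mean says nothing in directions where the prior is flat. The results apply to every fixed point. We do not prove that one exists in general, or that the EP iteration finds it.

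## References

- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Barvinok, A., Rudelson, M. (2024). A quick estimate for the volume of a polyhedron. *Israel J. Math.*
- Bourgain, J., Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*
- Braunstein, A., Muntoni, A. P., Pagnani, A. (2017). An analytic approximation of the feasible space of metabolic networks. *Nature Commun.*
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Commun. Math. Phys.*
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields.*
- Cule, M., Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*
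- Cunningham, J., Hennig, P., Lacoste-Julien, S. (2011). Gaussian probabilities and expectation propagation. arXiv:1111.6832.
- Dehaene, G., Barthelmé, S. (2015). Bounding errors of expectation-propagation. *NIPS.*
- Dehaene, G., Barthelmé, S. (2018). Expectation propagation in the large data limit. *J. R. Stat. Soc. B.*
- Fan, Z., Li, Y., Sen, S. (2022). TAP equations for orthogonally invariant spin glasses at high temperature. arXiv:2202.09325.
- Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.*
- Gardner, E. (1988). The space of interactions in neural network models. *J. Phys. A.*
- Helffer, B., Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*
- Herbrich, R., Graepel, T., Campbell, C. (2001). Bayes point machines. *JMLR.*
- Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms.*
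- Meyers, N. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa.*
- Minka, T. (2001). Expectation propagation for approximate Bayesian inference. *UAI.*
- Naddaf, A., Spencer, T. (1997). On homogenization and scaling limit of some gradient perturbations of a massless free field. *Commun. Math. Phys.*
- Opper, M., Paquet, U., Winther, O. (2013). Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR.*
- Opper, M., Winther, O. (2001). Tractable approximations for probabilistic models: the adaptive Thouless–Anderson–Palmer mean field approach. *Phys. Rev. Lett.*
- Qiu, J., Sen, S. (2022). The TAP free energy for high-dimensional linear regression. arXiv:2203.07539.
- Sáenz, M., Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
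- Saumard, A., Wellner, J. (2014). Log-concavity and strong log-concavity: a review. *Stat. Surv.*
- Shcherbina, M., Tirozzi, B. (2003). Rigorous solution of the Gardner problem. *Commun. Math. Phys.*
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vols. I and II. Springer.

## A Standard facts

**(F1)** If $e^{-V}$ is a log-concave density on $\mathbb R^k$, then $\mathbb EV\le\inf V+k$. Its supremum is at most $e^k$ times its value at the mean (Fradelizi, 1997).

**(F2)** A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$. Its moments of each order are universally bounded. Every real log-concave variable $Y$ satisfies $(\mathbb EY^2)^{1/2}\le C\,\mathbb E|Y|$ (Lovász and Vempala, 2007, Section 5).

**(F3)** The following can be found in Saumard and Wellner (2014) and Bakry et al. (2014).

- Marginals of log-concave functions are log-concave (Prékopa).
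- If $V-\frac12\xi^\top B\xi$ is convex with $B\succ0$, the law proportional to $e^{-V}$ has covariance at most $B^{-1}$. If $\nabla^2V\preceq\kappa I$, its covariance is at least $I/\kappa$.
- When $B=bI$, the law is called $b$-strongly log-concave. Its marginals are then $b$-strongly log-concave, and the parameters $1/b$ add under convolution.
- Such a law satisfies $\|F-\mathbb EF\|_{L^p}\le Cb^{-1/2}\|\nabla F\|_{L^p}$ for $p=2,4$. It also satisfies $\mathbb Ee^{tF}\le e^{t^2/(2b)}$ for centered $1$-Lipschitz $F$.

## B Proofs for Section 3

### B.1 Proof of Proposition 3

The representation below is due to Helffer and Sjöstrand (1994), and Naddaf and Spencer (1997) used it to prove Gaussian limits. Trading contraction in one norm against growth in another is an idea found in Meyers (1963).

Let $H=\nabla^2W$, let $(\mathsf P_t)$ be the Langevin semigroup of $\mu_0$, and let $\mathcal R=\int_0^\infty e^{-\kappa t}\mathsf P_t\,dt$ act coordinatewise. The field $\psi=\int_0^\infty\nabla\mathsf P_tF\,dt$ satisfies $|\psi|\le\kappa^2$ and
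$$\operatorname{Cov}(F,f)=\mathbb E[\psi\cdot\nabla f]\ \text{ for all }f\in H^1(\mu_0),\qquad\psi=\mathcal R\big[\nabla F+(\kappa I-H)\psi\big]. \tag{13}$$
Taking $f$ linear gives $\mathbb E\psi=0$. So $\psi$ is a fixed point of
$$\mathcal T\phi=\mathcal R\big[\nabla F+(\kappa I-H)\phi-\mathbb E\big(\nabla F+(\kappa I-H)\phi\big)\big].$$
This map is a contraction of $L^2(\mu_0)$ with ratio $1-\kappa^{-2}$. Let $\psi_0=0$ and $\psi_{k+1}=\mathcal T\psi_k$. Each $\psi_k$ is centered, bounded and $C^1$ with bounded Jacobian. Moreover $\|\psi-\psi_k\|_{L^2}\le C(1-\kappa^{-2})^k$.

Let $N_k^4=\mathbb E\|\nabla\psi_k\|_4^4$. The Jacobian of the Langevin flow has operator norm at most $1$. Hence $\|\nabla\mathsf P_t\phi\|_4\le\mathsf P_t\|\nabla\phi\|_4$ pointwise. The Jacobian of $(\kappa I-H)\psi_k$ is
$$(\kappa I-H)\nabla\psi_k-\sum_jv_j'''(b_j\cdot x)\,(b_j\cdot\psi_k)\,b_jb_j^\top.$$
The sum has Schatten-4 norm at most $\kappa^2(\sum_j(b_j\cdot\psi_k)^4)^{1/4}$. By the $L^4$ Poincaré inequality,
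$$\sum_j\mathbb E(b_j\cdot\psi_k)^4\le C\sum_j\mathbb E|\nabla\psi_k^\top b_j|^4\le C\sum_j\mathbb E\,b_j^\top(\nabla\psi_k\nabla\psi_k^\top)^2b_j\le CN_k^4.$$
Thus $N_{k+1}\le C(\Delta+N_k)$, and $N_k\le C_1^k\Delta$ for some $C_1\ge2$. Choose $k=\lfloor\log(1/\Delta)/(2\log C_1)\rfloor$, or let $k\to\infty$ if $\Delta=0$. This gives
$$N_k+\|\psi-\psi_k\|_{L^2}\le C\Delta^\alpha.$$

We now apply the Poincaré inequality to $\psi_k\cdot\nabla Y$ and to $\psi_k\cdot\nabla F$. The latter has gradient $\nabla\psi_k^\top\nabla F+\nabla^2F\,\psi_k$. Since $\mathbb E[\psi\cdot\nabla F]=\operatorname{Var}F$, we get
$$\|\psi\cdot\nabla Y\|_{L^2}+\|\psi\cdot\nabla F-\operatorname{Var}F\|_{L^2}\le C\Delta^\alpha.$$
Let $A(z)=\mathbb E[e^{zF}g(Y)]$. By (13),
$$A'(z)=z\,\mathbb E\big[(\psi\cdot\nabla F)e^{zF}g(Y)\big]+\mathbb E\big[(\psi\cdot\nabla Y)e^{zF}g'(Y)\big].$$
Hölder's inequality and $\|e^{zF}\|_{L^4}\le e^{Cz^2}$ give
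$$|A'(z)-z\operatorname{Var}(F)A(z)|\le C\Delta^\alpha e^{Cz^2}\big(\|g(Y)\|_{L^4}+\|g'(Y)\|_{L^4}\big).$$
Integrating this linear differential inequality proves the claim. ∎

### B.2 Proof of Proposition 4

*Step 0: the path.* Let $u^r=-\log w^r$ and $\lambda'=(1-1/\kappa)\lambda$. The density $\nu^r=\gamma w^r$ is that of $rY+\sqrt{1-r^2}\,\zeta$, with $Y\sim\nu$ independent of $\zeta$. It has mean $0$ and variance $1$, and it is $(1-\lambda')$-strongly log-concave. Thus $(u^r)''\ge-\lambda'$.

Let $\mathbb E_*$ refer to $N(rz,1-r^2)$ reweighted by $w$. This law is $\kappa^{-1}$-strongly log-concave, and
$$(u^r)''=r^2(\mathbb E_*u''-\operatorname{Var}_*u'),\qquad(u^r)'''=r^3\big(\mathbb E_*u'''-3\operatorname{Cov}_*(u',u'')+\mathbb E_*(u'-\mathbb E_*u')^3\big).$$
Hence $|(u^r)''|\le Cr^2$ and $|(u^r)'''|\le C$. Since $\int(u^r)'\nu^r=0$, we also have $|(u^r)'(z)|\le Cr^2(1+|z|)$.

The equation $r\partial_rw^r=z(w^r)'-(w^r)''$ and the constancy of the moments now give
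$$|\chi(z)|\le C(1+z^2),\qquad\int z^k\chi\,\nu^r=0\quad(k=0,1,2). \tag{14}$$
By (3), the potential of $\mu=\mu_{r,y,B}$ has Hessian between $I/(2\kappa)$ and $CI$. This remains true if one term $u_i^r$ is removed. These bounds also justify the differentiations under the integral in Section 3.

Fix $i$, drop the superscript $r$, and write $a=a_i$, $\nu=\nu_i^r$, $\Delta=\Delta_i$ and $\epsilon=\epsilon_i$. Note that $\epsilon\le C$. By (14) we may assume $\Delta\le1$.

*Step 1: conditioning on the site.* Write the potential as $u_i(a\cdot\xi+y_i)+V_0(\xi)$, and write $\xi=za+x$ with $x\perp a$. Let $\mathbb E_0$ refer to $\mu_0\propto e^{-V_0(x)}$ on $a^\perp$. Define
$$F=a\cdot\nabla V_0(x)-c_1,\qquad U=a^\top\nabla^2V_0(x)\,a-c_2,$$
where the numbers $c_1,c_2$ center $F$ and $U$ under $\mu_0$.

Up to an affine term, $F=\sum_{j\ne i}R_{ij}u_j'$. Up to a constant, $U=\sum_{j\ne i}R_{ij}^2u_j''$. Consequently
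$$|\nabla F|\le C,\qquad\|\nabla^2F\|_4\le C\Delta,\qquad|\nabla U|\le C\Delta^2.$$
Also $\sum_{j\ne i}|R_{ij}|^3\le C\Delta^2$ by the Cauchy–Schwarz inequality. Taylor's formula gives
$$V_0(x+za)=V_0(x)+c_1z+c_2z^2/2+zF(x)+N_z(x),$$
with $|N_z|\le Cz^2$ and $\|N_z\|_{L^2(\mu_0)}\le C\Delta^2(z^2+|z|^3)$.

Project $F$ onto affine functions in $L^2(\mu_0)$, and write $F=F_\perp+\vartheta Y$. Here $Y=v\cdot(x-\mathbb E_0x)$ for a unit vector $v\perp a$, and $0\le\vartheta\le C$. If the projection vanishes, take $\vartheta=0$ and $Y=0$. Define
$$K(z)=\log\mathbb E_0e^{-z\vartheta Y},\qquad D(z)=e^{-K(z)}\,\mathbb E_0[Ye^{-z\vartheta Y}].$$
By (F3), $0\le K(z)\le C\vartheta^2z^2$ and $-C\le D'\le-c\vartheta$.

Proposition 3, with a larger $\kappa$, applies to $F_\perp$ with $g(Y)=e^{-z\vartheta Y}$ and with $g(Y)=Ye^{-z\vartheta Y}$. Moreover $\|e^{-N_z}-1\|_{L^2}\le C\Delta^2e^{Cz^2}$. With $\sigma^2=\operatorname{Var}_0F_\perp$, we obtain
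$$\mathbb E_0e^{-zF-N_z}=e^{\sigma^2z^2/2+K(z)}\big(1+O(\Delta^\alpha e^{Cz^2})\big),$$
$$\mathbb E_0[Ye^{-zF-N_z}]=e^{\sigma^2z^2/2+K(z)}\big(D(z)+O(\Delta^\alpha e^{Cz^2})\big).$$

Set
$$\Theta_0(z)=\log\mathbb E_0e^{-zF-N_z}-\sigma^2z^2/2-K(z),\qquad\Theta_1(z)=\mathbb E_\mu[Y\mid z]-D(z).$$
We have $|\Theta_0|\le Cz^2$ by Jensen's inequality and (F3). We have $|\Theta_1|\le C|z|$ because $\partial_z\mathbb E_\mu[Y\mid z]=-\operatorname{Cov}(Y,a\cdot\nabla V_0\mid z)$ is bounded. Combining these bounds with the two expansions gives, for $k=0,1$ and every $s\in[0,1]$,
$$|\Theta_k(z)|\le C\min\big(1+z^2,\Delta^\alpha e^{Cz^2}\big)\le C(1+z^2)\Delta^{s\alpha}e^{sCz^2}.$$
Take $s$ small and decrease $\alpha$. Then, under any $(2\kappa)^{-1}$-strongly log-concave law with mean in $[-1,1]$,
$$\mathbb E\big[(1+z^2)(|\Theta_k(z)|+\Theta_k(z)^2)\big]\le C\Delta^\alpha. \tag{15}$$

*Step 2: the affine part is small.* Suppose $\vartheta>0$. Since $v\perp a$, we have $|\operatorname{Cov}_\mu(z,Y)|=|v^\top(M_{r,y,B}-I)a|\le\epsilon$. On the other hand, $D'\le-c\vartheta$ and $\operatorname{Var}_\mu z\ge c$, so
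$$\operatorname{Cov}_\mu(z,Y)=\operatorname{Cov}_\mu\big(z,D(z)+\Theta_1(z)\big)\le-c\vartheta+C\Delta^\alpha.$$
Therefore $\vartheta^2\le C\varrho$, where $\varrho=\epsilon^2+\Delta^\alpha$.

*Step 3: cancellation.* Let $p$ be the density of $s=z+y_i$ under $\mu$, and let $L=\log(p/\nu)$. By Step 1, $L=A+E$, where $A$ is a polynomial of degree at most two and $E(s)=(K+\Theta_0)(s-y_i)$. By (15) and Step 2,
$$\int(1+s^2)(|E|+E^2)(p+\nu)\le C\varrho. \tag{16}$$

Both $-\log p$ and $-\log\nu$ have second derivative in $[c,C]$, and both densities have mean in $[-1,1]$. So they are bounded above and below on $[-1,1]$. Writing $|A|$ for the norm of the coefficients of $A$,
$$\int(p-\nu)L\ge c\int_{-1}^1L^2\ge c|A|^2-C\varrho.$$
The first two moments of $p$ and $\nu$ differ by at most $C\epsilon$. So the left side is at most $C\epsilon|A|+C\varrho$, and it follows that $|A|^2\le C\varrho$.

By (14), $\int\chi(1+A)\nu=0$. Hence
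$$\int\chi p=\int\chi(e^L-1-L)\nu+\int\chi E\nu.$$
Since $|e^L-1-L|\nu\le L^2(p+\nu)$, the bounds (14) and (16) show that both terms are at most $C\varrho$ in absolute value. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 6

Let $U=-\log\nu$, so that $\varphi=U-(1-\lambda)z^2/2-\frac12\log2\pi$. By (F2), $U\ge0$ and $\varphi(0)\le C$.

For $z$ in the support and almost every $x$ in it,
$$U(z)\ge U(x)+U'(x)(z-x)+(1-\lambda)(z-x)^2/2.$$
For $|b|\le1$, let $k(x)=(1+bx)^2/(1+b^2)$, so that $\int k\nu=1$. Integrate the inequality against $k\nu$, and integrate the middle term by parts. The boundary terms are nonnegative because $z$ lies between the endpoints of the support. We obtain
$$\varphi(z)\ge\frac{2b\lambda-(1-\lambda)b^2\int x^3\nu}{1+b^2}\,z+\int\Big(kU-(xk)'+\frac{1-\lambda}2x^2k\Big)\nu-\frac12\log2\pi.$$
The integral term is at least $-2$. For $b=\pm c\lambda$ with $c$ small, the coefficient of $z$ has the sign of $b$ and absolute value at least $c\lambda^2/2$. This gives the linear lower bound. The choice $b=0$ gives
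$$\inf\varphi\ge-\mathrm{KL}(\nu\|\gamma)-\lambda/2.$$

It remains to show that $\mathrm{KL}(\nu\|\gamma)\to0$ along every sequence of sites with $\lambda\to0$. Pinsker's inequality then gives the $L^1$ bound.

The monotone map $T$ from $\gamma$ to $\nu$ satisfies $0\le T'\le(1-\lambda)^{-1/2}$ (Caffarelli, 2000). Its Hermite expansion gives
$$1=\operatorname{Var}T\le\tfrac12\big((\mathbb ET')^2+\mathbb E[T'^2]\big).$$
Hence $\mathbb ET'\to1$, and $\mathbb E(T(\zeta)-\zeta)^2=2-2\mathbb ET'\to0$. Weak convergence of log-concave laws to a law with a density implies almost everywhere convergence of the densities (Cule and Samworth, 2010). Since $-\nu\log\nu\ge0$, Fatou's lemma gives $\liminf S(\nu)\ge S(\gamma)$. Finally, $\mathrm{KL}(\nu\|\gamma)=S(\gamma)-S(\nu)$. ∎

### C.2 Proof of Proposition 7

Let $v>0$ be small in terms of $\lambda_0$ and $\eta$. Let $\nu_1\propto\nu e^{-vz^2/2}$. By (F2), its mean $m_1$ and variance $\sigma^2$ satisfy $|m_1|+|\sigma^2-1|\le C_0v$. Put $s^2=\sqrt v$ and $r^2=1-s^2$. Let $\tilde\nu$ be the density of
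$$r(Y-m_1)/\sigma+s\zeta,$$
with $Y\sim\nu_1$ and $\zeta\sim\gamma$ independent. It has mean $0$ and variance $1$.

*Regularity.* Let $b=1-\lambda$ and $b_1=(b+v)\sigma^2\le1$. By (F3), $\tilde\nu$ is $b_2$-strongly log-concave, with
$$b_2=\frac{b_1}{1-s^2(1-b_1)}\ge b_1+\sqrt v\,b_1(1-b_1).$$
If $b\le1/(4C_0)$, then $b_1\ge b+v/2$. Otherwise $b\in[1/(4C_0),1-\lambda_0]$ and $b_1=b+O(v)$, so the term in $\sqrt v$ dominates. In both cases $b_2\ge b+v/2$, which gives $\tilde u''\ge-(1-v/2)\lambda$.

As $\tilde\nu$ is a Gaussian convolution, it is smooth and $-(\log\tilde\nu)''\le s^{-2}$. Also $(\log\tilde\nu)'''$ is $s^{-6}$ times the third cumulant of an $s^{-2}$-strongly log-concave law, so it is $O(s^{-3})$. The site is therefore $\kappa$-regular for a $\kappa$ depending only on $v$ and $\lambda_0$.

*Domination.* We have
$$\tilde\nu((1-\eta)z)=\frac\sigma r\,\mathbb E\,\nu_1\big((1-\eta')z+W\big),\qquad1-\eta'=\frac{(1-\eta)\sigma}r,\quad W=m_1-\frac{\sigma s}r\zeta.$$
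For small $v$, we have $\eta'\in[\eta/2,2\eta]$, and $|W|\le\eta'/9$ with probability at least $1-\eta$. On this event, log-concavity and (F2) give
$$\nu((1-\eta')z+W)\ge\nu(z)^{1-\eta'}16^{-\eta'}\ge16^{-2\eta}\nu(z).$$
Since $\nu_1(x)\ge\nu(x)e^{-vx^2/2}$ and $v\le\eta$, we obtain
$$\tilde\nu((1-\eta)z)\ge e^{-C\eta(1+z^2)}\nu(z).$$
This yields the inequality for $\tilde\varphi$.

It also shows that the probability density $\hat\nu(z)=(1-\eta)\tilde\nu((1-\eta)z)$ satisfies $\|\hat\nu-\nu\|_{L^1}=2\int(\nu-\hat\nu)_+\le C\eta$. Likewise $\tilde\nu((1-\eta)z)\ge16^{-\eta}\tilde\nu(z)$ gives $\|\hat\nu-\tilde\nu\|_{L^1}\le C\eta$. ∎

## D Proofs of Propositions 2 and 10

### D.1 Proof of Proposition 2

Constants in this proof depend on $\delta_0$. Let $t^2=\delta_0^4/2$. Since $\sum_jP_{ij}^2\le1$, the entries with $|P_{ij}|<t$ contribute at most $n\delta_0^4/2$ to $\sum_{i\ne j}P_{ij}^4$. So the graph of pairs with $|P_{ij}|\ge t$ has at least $n\delta_0^4/4$ edges. Its degrees are at most $t^{-2}$, so it contains a matching of size at least $cn$.

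Matched sites have $\lambda_i\ge t^2$, and matched pairs have $|R_{ij}|\ge t$. By (3), the restriction of $R$ to the matched sites has norm at most $t^{-2}$.

Choose an even function $w$, with $w-1$ smooth and compactly supported, such that
$$\int w\gamma=\int z^2w\gamma=1,\qquad\int z^4w\gamma\ne3.$$
After scaling down $w-1$, we have $w>0$, $|(\log w)'|\le1$ and $(\log w)''\le t^2$. The Hermite expansion of $w$ has only even terms and a nonzero fourth coefficient. By Mehler's formula there is $c_*>0$ such that, for every matched pair,
$$\log\mathbb E_\gamma[w(a_i\cdot\xi)w(a_j\cdot\xi)]\ge c_*.$$

We use the following theorem of Bourgain and Tzafriri (1987). For all $N,\epsilon>0$ there is $c>0$ such that every $k\times k$ matrix with zero diagonal and norm at most $N$ has a principal submatrix of size at least $ck$ and norm at most $\epsilon$.

The correlations between distinct pairs form four matrices with zero diagonal and bounded norm, one for each choice of endpoints. Apply the theorem to them in turn. This leaves $k\ge cn$ pairs on which $R=R_0+E$, where $R_0$ consists of the $2\times2$ diagonal blocks and $\|E\|\le c_*/2$.

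Set $w_i=w$ on these $2k$ sites and $w_i=1$ elsewhere. The factors $f_i(s)=g_i(s)\,w_i((s-x_i\cdot m)/\sigma_i)$ are log-concave, and the $g_i$ form a fixed point for them.

Let $\Psi_s=\log\mathbb E\prod_iw(z_i)$ for $z\sim N(0,R_0+sE)$. By Gaussian integration by parts, $\partial_s\Psi_s$ is an average of $\frac12v^\top Ev$ with $v_i=(\log w)'(z_i)$. Hence $|\partial_s\Psi_s|\le k\|E\|$, and
$$\Psi=\Psi_1\ge kc_*-kc_*/2\ge cn.\qquad∎$$

### D.2 Proof of Proposition 10

Constants in this proof may depend on $K$. The deterministic bounds below are on the event that $\|X\|\le K$ and $\min_i|x_i|\ge1/K$. Let $T=\operatorname{diag}(\tau)$.

*Most site precisions are bounded.* Average the identity $\log Z_i=\log f_i-\log g_i-\log w_i$ under $qf_i/(g_iZ_i)$. Since $f_i\le1$, the moments match and $\int\nu_i\log w_i\ge0$, we get $\log Z_i\le-\mathbb E_q\log g_i$. Thus $\log Z_{\rm EP}\le-\mathrm{KL}(q\|p_0)$.

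The last claim of Proposition 1 and $Z\ge e^{-Kn}$ then give $\mathrm{KL}(q\|p_0)\le Cn$. As $\operatorname{tr}\Sigma\ge d-n$ by (3), this implies
$$\log\det(I+X^\top TX)\le Cn.$$
Let $\mathcal J=\{i:\tau_i>N\}$. The matrix $\sum_{\mathcal J}x_ix_i^\top$ has norm at most $K^2$ and trace at least $|\mathcal J|/K^2$. By concavity of the logarithm, the log-determinant above is at least $|\mathcal J|K^{-4}\log(1+NK^2)$. So $|\mathcal J|\le Cn/\log N$ for large $N$.

The hat matrix is $P(\tau)=I-(I+YY^\top)^{-1}$, with $Y=T^{1/2}X$. Truncating $\tau$ at $N$ changes it by a matrix of norm at most $1$ and rank at most $2|\mathcal J|$. This changes $\delta$ by at most $(C/\log N)^{1/4}$.

*Bounded precisions are incoherent.* Fix $N$. The map $Y\mapsto(I+YY^\top)^{-1}$ is $1$-Lipschitz for the Frobenius norm.

For fixed $\tau\in[0,N]^n$, sign invariance gives $\mathbb EP_{ij}=0$ when $i\ne j$. Concentration then gives $\mathbb EP_{ij}^4\le CN^2/n^2$. The function $n^{1/4}\delta$ of $X$ is therefore $\sqrt N$-Lipschitz, with expectation at most $C\sqrt N$. For fixed $\eta>0$ and large $n$,
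$$\mathbb P(\delta>\eta)\le2\exp(-c\eta^2n^{3/2}/N).$$

Take a union bound over a grid of mesh $\eta$ for $(\sqrt{\tau_i})_i$, which has $e^{O(n)}$ points. Moving to the nearest grid point changes $P$ by at most $\eta K\sqrt n$ in Frobenius norm and by at most $1$ in each entry. It thus changes $\delta$ by at most $\sqrt{\eta K}$.

With probability tending to one, all the fixed points under consideration satisfy
$$\delta\le\eta+\sqrt{\eta K}+(C/\log N)^{1/4}.$$
Choose $N$ large and $\eta$ small, and apply Proposition 1. ∎
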